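\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Approximation of Nonlinear Functionals by ReLU Networks\\ with Three Hidden Layers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Fan, Chen and Zhou obtained rates for the approximation of nonlinear functionals on $L^p([-1,1]^s)$ by deep ReLU networks, using interpolation on a triangulation. We give a short, self-contained proof of their main theorem. It groups bump functions by the rounded value of the target. At most two groups are active at any point, so one more layer turns the groups into a partition of unity. No triangulation, network for the minimum, or comparison of norms of polynomials is needed. The proof also shows that three hidden layers suffice, removes the dimensional factors from the error bound, and removes the $\log\log$ factor from the rate on H\"older balls.
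\end{abstract}

\section{Introduction}

A basic question in the theory of deep learning is how well a network of a given size can approximate a given target. For functions of finitely many variables and the rectified linear unit (ReLU) $\sigma(u)=\max\{u,0\}$, much is known \cite{Yarotsky,SYZ,PZ}. When the data are themselves functions, the target is a functional. The number of variables read by the network must then grow with the accuracy, and every estimate has to be controlled in terms of this number.

Rates for functionals were obtained in \cite{MH} for smooth activation functions, and functional multi-layer perceptrons were introduced in \cite{Rossi}. The ReLU case was treated by Song, Fan, Chen and Zhou \cite{SFCZ}; see \cite{SLFZ} for a sequel on smooth functionals. In the notation of Sections 2 and 3, the main theorem \cite[Theorem 1]{SFCZ} provides a network $\Theta_v$ that reads $d_0=(2m+1)^s$ integrals of its input, has depth $d_0^2+d_0+1$ and $M$ nonzero weights, and satisfies
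\begin{equation}\label{old}
\sup_{f\in K}|F(f)-\Theta_v(f)|\le\omega_F(C\epsilon_{m,K})+2d_0\,\omega_F\!\left(\frac{Cd_0^{4/d_0}m^{\theta}}{M^{1/d_0}}\right),\qquad \theta=2s\left|\frac1p-\frac12\right|,
\end{equation}
with $C$ independent of $m$ and $M$.

The proof in \cite{SFCZ} passes to Legendre coefficients, compares $L^p$ and $L^2$ norms of polynomials, and follows \cite{Yarotsky} in interpolating on the Kuhn triangulation of a cube. The last step takes three geometric lemmas, a formula for finite element basis functions from \cite{He}, an inductively built network for the minimum, and a gradient estimate. Other constructions are available in $\R^d$. Hong and Kratsios \cite{HK} reduce the depth to $O(\log d)$, still using the triangulation. In \cite{SYZ} the target is first approximated outside a thin region, which is then repaired at the cost of $O(d)$ layers. The simplest formula is the McShane--Whitney envelope of $N$ sample values, which needs no mesh. However, its realizations in \cite[Chapter 9]{PZ} and \cite{HGK} have depth of order $\log N$, whereas the depth in \eqref{old} must not grow with $M$.

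In this paper we also work without a mesh, but replace the maximum over $N$ samples by a single layer. We put a bump at each sample point and add up the bumps whose sample values round to the same level. Many bumps may overlap at a point, but they belong to at most two consecutive levels, whatever the dimension. So the network only has to interpolate between two numbers, which is done by formula \eqref{H} below.

The other ingredients are standard. Bumps with two hidden layers go back at least to \cite{CLM}. The volume bound for nets and its use in the dual ball are textbook tools \cite{Pisier}. Slicing a function by its values and telescoping a partition of unity are old devices of topology, and Monico \cite{Monico} used a separation argument of this kind to prove universality, without rates, for three sigmoidal layers. Our contribution is the two-level formula \eqref{H}, which gives constant depth together with a number of weights linear in $N$. We are not aware of an earlier use of it.

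Section 2 fixes the network model and Section 3 states the results. Section 4 proves them, and Section 5 compares the two constructions. The Appendix proves the classical fact on polynomial operators from which both \cite{SFCZ} and this paper start.

\section{Definition of functional ReLU networks}

We use the model of \cite{SFCZ}. The function $\sigma$ acts on vectors componentwise, and $L^p$ stands for $L^p([-1,1]^s)$, where $s\in\mathbb N$ and $1\le p<\infty$.

\begin{definition}[Classical net]
A ReLU network of depth $J$ on $\R^{d_0}$ is a function $H(y)=a\cdot z_J$, where
\[
z_0=y,\qquad z_j=\sigma(W_jz_{j-1}+b_j),\quad j=1,\dots,J.
\]
Its weights are the entries of the matrices $W_j$, the threshold vectors $b_j$ and the output vector $a$.
\end{definition}

\begin{definition}[Parametric functional net]
Let $v_1,\dots,v_{d_0}\in L^q$ be linearly independent, where $1/p+1/q=1$, and put
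\[
\nu(f)=(\nu_k(f))_{k=1}^{d_0},\qquad \nu_k(f)=\int_{[-1,1]^s}f(x)v_k(x)\,dx.
\]
If $H$ is a ReLU network on $\R^{d_0}$, then $\Theta_v=H\circ\nu$ is a parametric functional net with $d_0$ inputs. Its depth and weights are those of $H$.
\end{definition}

\begin{remark}\label{trivial}
An unconnected unit with threshold $1$ adds one nonzero weight and does not affect the output. Hence ``$M$ nonzero weights'' and ``at most $M$ nonzero weights'' are interchangeable. A constant $A=A\,\sigma(0+1)$ is a network of any depth with at most two nonzero weights.
\end{remark}

\section{Main results on rates of approximation}

\subsection{Assumptions on the functional and the input set}

The target $F:L^p\to\R$ has modulus of continuity
\[
\omega_F(r)=\sup\{|F(f)-F(g)|:\ f,g\in L^p,\ \|f-g\|_p\le r\}.
\]
As in \cite{SFCZ}, we assume $0<\omega_F(r)<\infty$ for $r>0$. Let $\Pi_m$ be the space of polynomials of degree at most $m$ in each of the $s$ variables. For a compact set $K\subset L^p$, let $c_K>0$ and $\epsilon_{m,K}$ be any numbers such that
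\[
\|f\|_p\le c_K,\qquad \min_{Q\in\Pi_m}\|f-Q\|_p\le\epsilon_{m,K}\qquad\text{for all }f\in K.
\]

\subsection{Rates on compact sets and H\"older balls}

\begin{theorem}\label{main}
Let $m\ge1$ and $M\ge2$ be integers, let $d_0=(2m+1)^s$, and let $3\le J\le d_0^2+d_0+1$. For every $F$ and $K$ as above, there is a parametric functional net $\Theta_v$ with $d_0$ inputs, depth $J$ and $M$ nonzero weights such that
\begin{equation}\label{new}
\sup_{f\in K}|F(f)-\Theta_v(f)|\le\omega_F(C\epsilon_{m,K})+2\,\omega_F\!\left(\frac{C}{M^{1/d_0}}\right).
\end{equation}
Here $C=\max\{1+c,\,240\,c\,c_K\}$, and $c$ is the constant in \eqref{V}, which depends only on $s$.
\end{theorem}

Since $\omega_F$ is nondecreasing and $d_0^{4/d_0}m^\theta\ge1$, the case $J=d_0^2+d_0+1$ contains \eqref{old}.

\begin{remark}
The condition $M\ge2$ is not stated in \cite{SFCZ}, but it is necessary there too. A network with only one nonzero weight vanishes identically. So for $M=1$, the bound \eqref{old} fails for $F(f)=2d_0+2+\min\{1,\|f\|_p\}$, which has $\omega_F\le1$.
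\end{remark}

\begin{remark}\label{holder}
Let $\beta=k+\beta'$, with an integer $k\ge0$ and $0<\beta'\le1$. Let $K$ be the unit ball of the H\"older space $C^\beta([-1,1]^s)$ of $C^k$ functions whose derivatives of order $k$ are Lipschitz-$\beta'$. By Jackson's theorem \cite{Timan}, one may take $\epsilon_{m,K}=c_1m^{-\beta}$ with $c_1=c_1(s,\beta)$. For large $M$, choose the largest $m$ with $d_0\le\frac{s}{\beta}\frac{\log M}{\log\log M}$, so that $M^{-1/d_0}\le(\log M)^{-\beta/s}$. If $\omega_F(r)=O(r^\lambda)$, then \eqref{new} gives the error
\[
O\left(\left(\frac{\log M}{\log\log M}\right)^{-\beta\lambda/s}\right)
\]
at depth $3$. This recovers the second theorem of \cite{SFCZ}, which allows depth $O((\log M/\log\log M)^2)$.
\end{remark}

Our construction accepts arbitrary sample points. Adapting them to $K$ improves the last rate.

\begin{theorem}\label{second}
Let $K$ be the unit ball of $C^\beta([-1,1]^s)$, $\beta>0$. For every $F$ as above and every $M\ge2$, there is a parametric functional net $\Theta_v$ with depth $3$ and $M$ nonzero weights such that
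\[
\sup_{f\in K}|F(f)-\Theta_v(f)|\le3\,\omega_F\big(\widetilde C(\log M)^{-\beta/s}\big),
\]
where $\widetilde C$ depends only on $s$ and $\beta$.
\end{theorem}

\section{Approximation by linear operators and ReLU networks}

We prove one proposition for the discretization and one for the network, and then combine them.

\subsection{From functions to vectors}

Write $d=d_0=(2m+1)^s\ge3$. As in \cite{SFCZ}, we start from an operator of de la Vall\'ee Poussin type. There are a basis $P_1,\dots,P_d$ of $\Pi_{2m}$ and linearly independent bounded functions $v_1,\dots,v_d$ such that $V_mf=\sum_k\nu_k(f)P_k$ satisfies
\begin{equation}\label{V}
V_mQ=Q\quad(Q\in\Pi_m),\qquad \|V_mf\|_p\le c\|f\|_p\quad(f\in L^p),
\end{equation}
with $c$ depending only on $s$. A proof is given in the Appendix. For $y\in\R^d$ define
\begin{equation}\label{mu}
\|y\|=\Big\|\sum_ky_kP_k\Big\|_p,\qquad \mu(y)=F\Big(\sum_ky_kP_k\Big).
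\end{equation}
Then $\|\cdot\|$ is a norm on $\R^d$, and $|\mu(y)-\mu(z)|\le\omega_F(\|y-z\|)$.

\begin{proposition}\label{disc}
For $f\in K$ we have $\|\nu(f)\|\le c\,c_K$ and $|F(f)-\mu(\nu(f))|\le\omega_F((1+c)\epsilon_{m,K})$.
\end{proposition}

\begin{proof}
By definition, $\|\nu(f)\|=\|V_mf\|_p\le c\,c_K$ and $\mu(\nu(f))=F(V_mf)$. If $Q\in\Pi_m$ is a best approximation to $f$, then $\|f-V_mf\|_p=\|(f-Q)-V_m(f-Q)\|_p\le(1+c)\epsilon_{m,K}$.
\end{proof}

\subsection{Constructing the network}

A $\delta$-net of a set $A$ is a subset of $A$ that has a point within distance $\delta$ of each point of $A$.

\begin{lemma}\label{net}
In a normed space of dimension $d$, a closed ball of radius $R$ has a $\delta$-net with at most $(1+2R/\delta)^d$ points.
\end{lemma}

\begin{proof}
Take points of the ball with mutual distances greater than $\delta$. The balls of radius $\delta/2$ around them are disjoint and lie in a ball of radius $R+\delta/2$. By comparing volumes, there are at most $(1+2R/\delta)^d$ such points. A largest such family is a $\delta$-net.
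\end{proof}

\begin{proposition}\label{core}
Let $\|\cdot\|$ be a norm on $\R^d$, $d\ge3$, and let $3\le J\le d^2+d+1$. Suppose that $\mu:\R^d\to\R$ and $\delta,\eta>0$ satisfy
\[
|\mu(y)-\mu(z)|\le\eta\qquad\text{whenever }\|y-z\|\le8\delta.
\]
Then for any $y_1,\dots,y_N\in\R^d$ there is a ReLU network $H$ with depth $J$ and at most $10^dN$ nonzero weights such that
\[
|\mu(y)-H(y)|\le2\eta\qquad\text{whenever }\min_i\|y-y_i\|\le\delta.
\]
\end{proposition}

\begin{proof}
\emph{Step 1. The network.} By Lemma \ref{net}, the unit ball of the dual space has a $\frac12$-net $\ell_1,\dots,\ell_L$ with $L\le5^d$. Since $\|y\|$ is the maximum of $\ell(y)$ over that ball, we have $\frac12\|y\|\le\max_j\ell_j(y)\le\|y\|$. Therefore the bump
\[
\psi(y)=\sigma\Big(1-\sum_{j=1}^L\sigma\big(\ell_j(y)-1\big)\Big)
\]
is nonnegative, equals $1$ for $\|y\|\le1$, and vanishes for $\|y\|\ge4$. Give the point $y_i$ the bump $\psi_i(y)=\psi((y-y_i)/\delta)$ and the \emph{level} $k_i=\lfloor\mu(y_i)/\eta\rfloor$. Define
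\begin{equation}\label{H}
B_k=\sum_{i:\,k_i=k}\psi_i,\qquad
H=\sum_{k\in\mathbb Z}k\eta\,\big[\sigma(1-B_{k+1})-\sigma(1-B_k-B_{k+1})\big].
\end{equation}
The $k$-th bracket vanishes wherever $B_k$ does. In particular, only the terms with $k\in\{k_1,\dots,k_N\}$ need to be kept.

\emph{Step 2. The error.} Fix $y$ with $\min_i\|y-y_i\|\le\delta$, so that some $\psi_i(y)$ equals $1$. Call $y_i$ \emph{active} if $\psi_i(y)>0$. Active points lie within $4\delta$ of $y$, hence within $8\delta$ of each other. So their values of $\mu$ differ by at most $\eta$, and their levels differ by at most $1$.

Let $y_i$ be an active point of least level, and put $k=k_i$. At $y$, only $B_k$ and $B_{k+1}$ can be nonzero, and $B_k+B_{k+1}\ge1$. With $t=\sigma(1-B_{k+1}(y))\in[0,1]$, the $k$-th bracket in \eqref{H} therefore equals $t$, the next one equals $1-t$, and all the others vanish. Thus $H(y)\in[k\eta,(k+1)\eta]$. This interval also contains $\mu(y_i)$, and $|\mu(y)-\mu(y_i)|\le\eta$. Hence $|\mu(y)-H(y)|\le2\eta$.

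\emph{Step 3. The size.} The first layer consists of the $NL$ inner units of the bumps, each with at most $d+1$ nonzero weights. The second consists of the $N$ bumps, each with $L+1$. The third consists of the at most $2N$ units in \eqref{H}. Each of these has one threshold, and each bump feeds at most three of them, so this layer has at most $5N$ nonzero weights. Its outputs are nonnegative, so they pass unchanged through $J-3$ further layers with identity matrices and zero thresholds. Each of those layers, and the output vector, costs at most $2N$. The total is at most
\[
N\big(L(d+2)+2J+2\big)\le N\,5^d(d+3)\le10^dN,
\]
because $2J+2\le2d^2+2d+4\le5^d$ and $d+3\le2^d$ for $d\ge3$.
\end{proof}

\subsection{Proof of the main results}

In both proofs, Proposition \ref{core} is applied to the norm and the function in \eqref{mu}, with $\eta=\omega_F(8\delta)$.

\begin{proof}[Proof of Theorem \ref{main}]
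Put $R=c\,c_K$ and $\delta=30RM^{-1/d}$, so that $8\delta\le CM^{-1/d}$. By Proposition \ref{disc} and Remark \ref{trivial}, it suffices to find $H$ with depth $J$ and at most $M$ nonzero weights such that $|\mu-H|\le2\omega_F(8\delta)$ on the ball $\|y\|\le R$. We then take $\Theta_v=H\circ\nu$.

If $\delta>R$, the constant $H=\mu(0)$ will do. If $\delta\le R$, Lemma \ref{net} gives a $\delta$-net of the ball with $N\le(3R/\delta)^d=M/10^d$ points, and Proposition \ref{core} gives $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
We use the entropy bound of Kolmogorov and Tikhomirov \cite{KT}: for $0<\varepsilon\le1$, the set $K$ is covered by at most $\exp(c_2\varepsilon^{-s/\beta})$ balls of radius $\varepsilon$, where $c_2=c_2(s,\beta)$. This holds in the uniform norm, and hence, after enlarging $c_2$, in $L^p$. Put
\[
c_3=c_2+3^s\log10,\qquad m=\big\lfloor(\log M/c_3)^{1/s}\big\rfloor.
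\]
If $m=0$, then $\log M<c_3$. The constant $F(0)$ has error at most $\omega_F(2^s)$, which suffices once $\widetilde C\ge2^sc_3^{\beta/s}$.

If $m\ge1$, let $f_1,\dots,f_N$ be the centers of such a cover in $L^p$ with $\varepsilon=m^{-\beta}$. By \eqref{V}, each $\nu(f)$ with $f\in K$ lies within $\delta=c\,m^{-\beta}$ of some $y_i=\nu(f_i)$. Propositions \ref{disc} and \ref{core} give a functional net of depth $3$ with at most $10^dN\le\exp(c_3m^s)\le M$ nonzero weights. With $c_1$ as in Remark \ref{holder}, its error on $K$ is at most
\[
\omega_F\big((1+c)c_1m^{-\beta}\big)+2\,\omega_F\big(8c\,m^{-\beta}\big).
\]
The theorem follows, since $m\ge\frac12(\log M/c_3)^{1/s}$.
\end{proof}

\section{Discussion}

After the discretization, which is common to both proofs, the argument for Theorem \ref{main} consists of the volume bound and formula \eqref{H}. Two features account for the saving. The partition of unity is indexed by the values of the target, so the way the bumps overlap never has to be described. Also, the construction works in any norm, so the $L^p$ norm never has to be exchanged for a Euclidean one. This is why the factors $d_0$ and $m^\theta$ in \eqref{old} disappear.

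The construction in \cite{SFCZ} has a property that ours lacks, although it is not part of the theorem: its output weights depend linearly on $F$, and its other weights do not depend on $F$. Our third layer depends on $F$ through rounding. The rate in Theorem \ref{second} has the order of the lower bound in \cite{MH}, but that bound assumes continuous selection of the parameters, so we do not deduce optimality from it.

\section{Appendix}

The following fact is classical, and \cite{SFCZ} quotes it without proof. We include a proof so that Theorem \ref{main} rests on no outside approximation result. It uses smooth de la Vall\'ee Poussin means for the Chebyshev polynomials of the second kind. The operator $A_r$ below is a multiple of the usual generalized translation for these polynomials.

\begin{lemma}
For each $m\ge1$ there are a basis $P_1,\dots,P_d$ of $\Pi_{2m}$ and linearly independent bounded functions $v_1,\dots,v_d$ for which \eqref{V} holds with $c=c_0^s$, where $c_0$ is an absolute constant.
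\end{lemma}

\begin{proof}
It suffices to treat $s=1$. The general case follows by taking tensor products and applying the bound in one variable at a time.

Fix an even $C^\infty$ function $h$ that equals $1$ on $[-1,1]$, is positive on $(-2,2)$, and vanishes elsewhere. Put $n=m+1$. For $k\ge1$ and $0<\tau<\pi$, define
\[
P_k(\cos\tau)=\frac{\sin k\tau}{\sin\tau},\qquad v_k(\cos\tau)=\frac2\pi\,h(k/n)\sin k\tau .
\]
Then $P_k$ is a polynomial of degree $k-1$, and $\int_{-1}^1P_jv_k\,dx$ equals $h(k/n)$ for $j=k$ and $0$ otherwise. Moreover, $h(k/n)\ne0$ exactly when $k\le2m+1=d$. Hence $v_1,\dots,v_d$ are linearly independent, and $V_mP_k=h(k/n)P_k$ for all $k\ge1$. In particular, $V_m$ fixes $\Pi_m$.

For a polynomial $f$ and $r>0$, let
\[
A_rf(\cos\tau)=\frac1{2\sin\tau}\int_{\cos(\tau+r)}^{\cos(\tau-r)}f(x)\,dx .
\]
The substitution $x=\cos u$ gives $A_rP_k=\frac{\sin kr}{k}P_k$. The interval of integration has length $2|\sin r|\sin\tau\le2r\sin\tau$. So H\"older's inequality and the same substitution give
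\[
|A_rf(\cos\tau)|^p\sin\tau\le\frac{r^{p-1}}2\int_{\tau-r}^{\tau+r}|f(\cos u)|^p\,|\sin u|\,du .
\]
The last integrand is even and $2\pi$-periodic, and its integral over $(0,\pi)$ is $\|f\|_p^p$. Integrating over $0<\tau<\pi$ therefore yields $\|A_rf\|_p\le r\|f\|_p$.

The function $\xi h(\xi)$ is odd, smooth and compactly supported. By Fourier inversion, $\xi h(\xi)=\int_0^\infty w(r)\sin(\xi r)\,dr$ for a rapidly decreasing function $w$. Taking $\xi=k/n$ shows that
\[
V_mf=n\int_0^\infty w(r)\,A_{r/n}f\,dr
\]
for $f=P_k$, and hence for every polynomial $f$. Thus $\|V_mf\|_p\le c_0\|f\|_p$ with $c_0=\int_0^\infty r|w(r)|\,dr$. Since $V_m$ is continuous and polynomials are dense in $L^p$, the bound holds on all of $L^p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLM} C. K. Chui, X. Li, H. N. Mhaskar, Neural networks for localized approximation, Math. Comp. 63 (1994), 607--623.

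\bibitem{He} J. He, L. Li, J. Xu, C. Zheng, ReLU deep neural networks and linear finite elements, J. Comput. Math. 38 (2020), 502--527.

\bibitem{HGK} R. Hong, H. Ghoukasian, A. Kratsios, A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations, arXiv:2609.03129 (2026).

\bibitem{HK} R. Hong, A. Kratsios, Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity, arXiv:2409.12335 (2024).

\bibitem{KT} A. N. Kolmogorov, V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959), no.~2, 3--86.

\bibitem{MH} H. N. Mhaskar, N. Hahm, Neural networks for functional approximation and system identification, Neural Comput. 9 (1997), 143--159.

\bibitem{Monico} C. Monico, An elementary proof of a universal approximation theorem, arXiv:2406.10002 (2024).

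\bibitem{PZ} P. Petersen, J. Zech, Mathematical theory of deep learning, arXiv:2407.18384 (2024).

\bibitem{Pisier} G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, 1989.

\bibitem{Rossi} F. Rossi, B. Conan-Guez, Functional multi-layer perceptron: a non-linear tool for functional data analysis, Neural Networks 18 (2005), 45--60.

\bibitem{SYZ} Z. Shen, H. Yang, S. Zhang, Optimal approximation rate of ReLU networks in terms of width and depth, J. Math. Pures Appl. 157 (2022), 101--135.

\bibitem{SFCZ} L. Song, J. Fan, D.-R. Chen, D.-X. Zhou, Approximation of nonlinear functionals using deep ReLU networks, J. Fourier Anal. Appl. 29 (2023); arXiv:2304.04443. Theorem numbers refer to the arXiv version.

\bibitem{SLFZ} L. Song, Y. Liu, J. Fan, D.-X. Zhou, Approximation of smooth functionals using deep ReLU networks, Neural Networks 166 (2023), 424--436.

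\bibitem{Timan} A. F. Timan, Theory of Approximation of Functions of a Real Variable, Pergamon Press, 1963.

\bibitem{Yarotsky} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, Conference on Learning Theory, 2018; arXiv:1802.03620.

\end{thebibliography}
\end{document}
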